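# Layerwise Kernel Warping: Blockwise Minimax Guarantees for Reversible Invariances in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance can make a high-dimensional function learnable from few labels, but the representation that delivers this gain is defined on an exponentially large domain. In this work, we show how to compute such a representation by applying kernel warping one layer at a time. We consider signals over a finite alphabet and any family of local moves that is reversible under the data distribution. The target only needs to be bounded and approximately invariant. Each layer is trained without labels by a convex program, and the total time is polynomial. Up to two logarithmic factors, the regression risk is at most the minimax risk of the task plus minimax terms for its sub-blocks. The latter are evaluated at a sample size proportional to the network width, so they cost no labels. Hence a polynomial rate that unlimited computation attains on every block is attained in polynomial time, up to these factors. No group structure, spectral gap, or compositional model is assumed. We also show that warping only the output of a fixed kernel can need exponentially many examples. Under the quadratic residuosity assumption, no efficient learner can dispense with the sub-block terms.

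## 1 Introduction

Much prior knowledge about a learning task takes the form of changes that should not affect the label. When the changes form a tractable group, they can be built into the model by Haar integration [4] or scattering [5], and the resulting gain in sample complexity is well understood for kernel regression [7, 8]. Often, however, all we have is a list of local edits, such as shifting an edge or replacing a phrase by a synonym. Their compositions have no explicit description, and the label is only approximately invariant to them.

Ma, Ganapathiraman, and Zhang [1] proposed *kernel warping* for this situation; see also [2, 3]. They add the violations of invariance to the norm of a reproducing kernel Hilbert space (RKHS), and insert the resulting operator between the layers of a convolutional kernel network [6]. Their analysis concerns stability and RKHS norms. It leaves open whether warping can efficiently deliver the statistical benefit of the invariances, and what is gained by warping hidden layers.

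Later work has not closed this gap. The leading eigenfunctions of the augmentation graph form an optimal linear representation of approximately invariant functions [12]. But the graph is exponentially large, and the learning guarantee in [11] assumes both an expressive enough model and a minimizer of a nonconvex loss. Polynomial-time algorithms exist for exact group invariance on manifolds [9, 10]. For Sobolev classes they reach the rate of the problem without invariance. In finite dimension they reach the invariant rate, using a basis of the whole feature space, which here has exponential size. Layerwise training has been analyzed for particular hierarchical generative models [15]. Hierarchical slow feature analysis [13] and tree tensor networks [14] resemble our architecture, but come with no comparison to the minimax risk.

The closest algorithmic result is the rigorous renormalization group of [16], which finds low-energy states of one-dimensional quantum Hamiltonians. It takes polynomial time given a constant spectral gap and polynomially many ground states. It takes quasi-polynomial time given polynomially many states in a constant energy window. Our operators are more special, being Markov generators. In return we need no gap, no particular geometry, and no bound on the number of low-energy states.

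Our goal is an efficient learner whose guarantee depends only on statistical learnability. The first contribution is a layerwise warping algorithm (Section 3) that competes with the minimax risks of the task and its sub-blocks, for every distribution and every family of reversible moves (Theorem 1). To our knowledge, no earlier polynomial-time method has such a guarantee. The second is a structure theorem on which the analysis rests: whenever learning is statistically possible, the iterated warping operator is nearly of low rank, apart from a rare event (Theorem 2). Finally, we show that output-layer warping cannot match Theorem 1, and that the sub-block terms cannot be deleted under a standard cryptographic assumption (Section 5).

Several ingredients are borrowed. Merging and truncating subspaces along a tree is the scheme of [16] and of the hierarchical SVD [17]. The link between augmentation chains and kernels appears in [18]. Comparing linear estimators with the minimax risk by duality follows [19, 20]. Our version uses the van Trees argument [21] and a rotation trick from [22]. The reweighting step is akin to $\ell_1$ Lewis weights [23].

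## 2 Preliminaries

A signal is a vector $x\in\Sigma^\Omega$, where $\Omega=\{1,\dots,d\}$ and the alphabet $\Sigma$ has $q$ symbols. Signals are drawn from a distribution $P$. There are $M$ *moves*. Move $a$ has a nonempty window $J_a\subseteq\Omega$, of any size. It rewrites $x_{J_a}$ at random according to a Markov kernel $T_a$ that reads only $x_{J_a}$.

**Assumption 1.** Every move is reversible: $P(x)T_a(x,x')=P(x')T_a(x',x)$ for all $x,x'$.

This extends the common assumption that the data distribution is invariant [24]. It covers local bijections that preserve $P$, applied forward or backward with equal probability, as well as Gibbs and Metropolis updates of a Markov random field. It survives reweighting $P$ by any invariant density, so long-range dependence is allowed.

Fix a binary tree of *blocks*. The root is $\Omega$, the leaves are single sites, and each non-leaf block $B$ is the disjoint union of its children $B'$ and $B''$. There are fewer than $2d$ blocks. Let $L$ be the number of levels, so that $L\le\lceil\log_2 d\rceil+1$ for a balanced tree.

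Let $P_B$ be the marginal on $B$, let $\mathcal X_B$ be its support, and let $\mathcal H_B=L^2(P_B)$. Each of the $M_B$ moves with $J_a\subseteq B$ is reversible under $P_B$. The violation of invariance on $B$ is measured by

$$
\Delta_B:=\sum_{a:\,J_a\subseteq B}(I-T_a),\qquad 
\mathcal E_B(f):=\langle f,\Delta_Bf\rangle=\frac12\sum_{a:\,J_a\subseteq B}\mathbb E_{x\sim P_B,\,x'\sim T_a(x,\cdot)}\big(f(x)-f(x')\big)^2 .
$$

We write $\mathcal E=\mathcal E_\Omega$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ or operator norm. A function is called *bounded* if it takes values in $[-1,1]$.

### 2.1 Kernel warping as a random walk

Given an RKHS with kernel $k$ and invariance representers $z_i$, warping adds $\sum_i\langle z_i,f\rangle^2$ to the squared norm. The new kernel is

$$
k^\circ(x,\cdot)=k(x,\cdot)-z(x)^\top(I+K_z)^{-1}z(\cdot)=\Big(I+\sum_i z_i\otimes z_i\Big)^{-1}k(x,\cdot), \tag{1}
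$$

where $K_z$ is the Gram matrix of the $z_i$ [1]. The space $\mathcal H_B$ is an RKHS because $\mathcal X_B$ is finite. Fix $\mu>0$. Warping $\mathcal H_B$ by the penalty $\mu\mathcal E_B$ gives the *warping operator*

$$
W_B:=(I+\mu\Delta_B)^{-1}.
$$

This penalty involves exponentially many representers, so (1) cannot be used directly. The operator can nevertheless be sampled.

**Property 1.** $W_B$ is the Markov operator that applies a geometric number of moves, with mean $\mu M_B$, each chosen uniformly among the moves in $B$.

### 2.2 The statistical benchmark

A learner on $B$ observes $n$ independent pairs with $x_j\sim P_B$ and $y_j=f(x_j)+\xi_j$, where the noise $\xi_j$ is independent standard Gaussian. The minimax risk is

$$
R_B(n,\eta):=\inf_{\hat f}\ \sup\big\{\mathbb E\|\hat f-f\|^2:\ f\text{ bounded},\ \mathcal E_B(f)\le\eta\big\}.
$$

The infimum ranges over all randomized estimators, with full knowledge of $P$ and the moves, and with unlimited computation. Define

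$$
\beta_B(n):=\sup_{\eta\ge0}\,\{R_B(n,\eta)-\mu\eta\}. \tag{2}
$$

This is the least $\beta$ such that $R_B(n,\eta)\le\mu\eta+\beta$ for all $\eta$. The following sufficient condition is convenient in examples.

**Property 2.** Let $\mathcal Y\subseteq\mathcal X_B$ be closed under the moves in $B$, with $P_B(\mathcal Y)\ge1-\tau$. If the restriction of $\Delta_B$ to $\mathcal Y$ has at most $N$ eigenvalues below $1/\mu$, then $\beta_B(n)\le\tau+2N/n$.

## 3 Layerwise Kernel Warping

The algorithm knows the tree and the windows. It can draw unlabeled samples from $P$ and call the moves as black boxes. Its parameters are $\mu$, the number $n$ of labels, and an integer width $p\ge n$. Set

$$
\delta=\frac1{4dn},\qquad t=\lceil27\ln(1/\delta)\rceil,\qquad \rho=\frac{3pq}{\delta},\qquad m=\lceil32\rho^2/\delta^3\rceil^2 .
$$

Let $n_\Omega=n$, and let $n_B=p$ for all other blocks. From the leaves to the root, a feature map $\varphi_B$ is built as follows, always with fresh samples.

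1. **Patch features.** Let $\Psi(x)=\varphi_{B'}(x_{B'})\otimes\varphi_{B''}(x_{B''})$. At a leaf, let $\Psi(x)$ be $\sqrt q$ times the one-hot vector of $x$. Put $\bar\Psi=\Psi\cdot\mathbf 1[|\Psi|\le\rho]$.

2. **Whitening.** Let $\hat S$ be the average of $\bar\Psi\bar\Psi^\top$ over $m$ samples. Put $\psi=(\hat S+2\delta I)^{-1/2}\bar\Psi$.

3. **Warping.** Draw $x_1,\dots,x_m\sim P_B$. Let $v_i$ be the average of $\psi$ over $m$ independent draws from $W_B^t(x_i,\cdot)$, obtained by Property 1.

4. **Reweighting.** Find $w\in[\delta,10]^m$ that minimizes, up to an error $\delta$,
$$
F(w):=\frac1m\sum_iw_i+\frac1{n_B}\sum_j\ln_+\lambda_j(G_w),\qquad G_w:=\frac1m\sum_i\frac{v_iv_i^\top}{w_i}. \tag{3}
$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues, and $\ln_+s=\ln\max(s,1)$.

5. **Projection.** Let the columns of $U$ be orthonormal eigenvectors of $G_w$ for all eigenvalues above $e$. Set $\varphi_B=U^\top\psi$. If there are more than $3n_B$ columns, abort and return $\varphi_\Omega=0$.

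Problem (3) is convex in $\ln w$ (Appendix B). The labels enter only at the end:

$$
\hat f(x):=\operatorname{clip}_{[-1,1]}\Big(\frac1n\sum_{j=1}^ny_j\,\varphi_\Omega(x_j)^\top\varphi_\Omega(x)\Big). \tag{4}
$$

The network differs from that of [1]. Its patch kernel is a product kernel, it has no pooling, and the warping operator is used during training to decide which directions to keep. No moves are applied at test time.

## 4 Analysis of Layerwise Warping

### 4.1 Comparison with the minimax risk

Time counts samples, calls to moves, arithmetic operations, and eigendecompositions of polynomial-size matrices. Arithmetic is taken to be exact.

**Theorem 1.** *Under Assumption 1, the algorithm runs in expected time polynomial in $d,q,M,\mu,p$. There is a universal constant $C$ such that the following hold, with*

$$
\Lambda:=C\ln(4dn),\qquad b:=\beta_\Omega(n)+\sum_{B\ne\Omega}\beta_B(p).
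$$

*(a) With probability at least $1-\frac1{2n}$, the dimension of $\varphi_\Omega$ is at most $\Lambda n\beta_\Omega(n)$, and all bounded $f$ simultaneously satisfy*

$$
\min_\theta\|f-\theta^\top\varphi_\Omega\|^2\le\Lambda\big(L\mu\,\mathcal E(f)+b\big).
$$

*(b) For every bounded target $f$, the predictor (4) satisfies*

$$
\mathbb E\|\hat f-f\|^2\le\Lambda\big(L\mu\,\mathcal E(f)+b\big).
$$

Only the root term depends on the number of labels. The other blocks are charged as if $p$ labels were available on each, although none are used there.

**Corollary 1.** *Let Assumption 1 hold and the tree be balanced. Suppose that, for some $A>0$ and $\alpha\in(0,1]$, every block satisfies $R_B(n,\eta)\le\mu\eta+An^{-\alpha}$ for all $n$ and $\eta$. With $p=\lceil n(2d)^{1/\alpha}\rceil$, every bounded $f$ is learned with*

$$
\mathbb E\|\hat f-f\|^2=O\big(\ln^2(4dn)\big)\cdot\big(\mu\,\mathcal E(f)+An^{-\alpha}\big),
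$$

*in expected time polynomial in $d^{1/\alpha},q,M,\mu,n$.*

Consider the convolutional case, where $P$ comes from a stationary field, the moves are translates of fixed templates, and the blocks are boxes. The problem on a block is then the original problem on a smaller signal. Corollary 1 says that a rate of this form, if statistically attainable at all sizes up to $d$, is also efficiently attainable up to logarithms.

**Corollary 2.** *Let Assumption 1 hold and the tree be balanced. Fix $\eta>0$ and take $\mu=R_\Omega(n,\eta)/\eta$. If $\sum_{B\ne\Omega}\beta_B(p)\le R_\Omega(n,\eta)$, then every bounded $f$ with $\mathcal E(f)\le\eta$ satisfies*

$$
\mathbb E\|\hat f-f\|^2=O\big(\ln^2(4dn)\big)\cdot R_\Omega(n,\eta).
$$

*In particular, $p=52dnN$ suffices if each $\Delta_B$ with $B\neq\Omega$ has at most $N$ eigenvalues below $1/\mu$.*

### 4.2 From learnability to low rank

Definition (2) only asserts that some estimator exists. We first turn this into a statement about the warping operator.

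**Theorem 2.** *Under Assumption 1, fix $B$ and $n$, and let $\beta=\beta_B(n)$. Then $\beta\ge R_B(n,0)\ge\frac1{13n}$, and the following hold.*

*(a) There is a function $V\ge0$ with $\mathbb EV\le\beta$ such that $\mu\Delta_B+V$ has at most $26n\beta$ eigenvalues below $\frac1{26}$. Here $V$ acts by multiplication.*

*(b) For every $\delta\in(0,1)$ and integer $t\ge27\ln(1/\delta)$, we have $W_B^t=Q_1+Q_2+Q_3$, where*

$$
\operatorname{rank}Q_1\le26n\beta,\qquad\|Q_2\|\le\delta,\qquad 0\le Q_3\le W_B^t\ \text{entrywise},\qquad\mathbb E[Q_3\mathbf 1]\le t\beta .
$$

*Conversely, if the conclusion of (a) holds for some number $\beta$, then $R_B(n,\eta)\le26\mu\eta+78\beta$ for all $\eta$.*

The part $Q_3$ describes a rare event, but it may have norm one and exponential rank. This happens when there are many unlikely signals that no move can change. Their indicators are perfectly invariant, so ranking features by invariance alone cannot separate them from the useful ones. The weights in (3) discount $Q_3$ without knowing it.

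### 4.3 Propagation through the layers

Two points of $\mathcal X_B$ are in the same *class* if moves in $B$ connect them. An operator on $\mathcal H_B$ is *class-preserving* if its matrix entries vanish between different classes. For a feature map $\varphi$, let

$$
K_\varphi h:=\varphi^\top\mathbb E[h\varphi],\qquad K_B:=K_{\varphi_B}.
$$

Call $\varphi$ *admissible* if $\mathbb E[\varphi\varphi^\top]\preceq I$ and $\varphi(x)\perp\varphi(x')$ whenever $x,x'$ are in different classes. In that case $K_\varphi$ is class-preserving and $0\preceq K_\varphi\preceq I$. The next lemma replaces independence between blocks.

**Lemma 1.** *Let $Y$ be a self-adjoint class-preserving operator on $\mathcal H_B$, and let $\tilde B\supseteq B$ be a block. Applying $Y$ to $x_B$ with the other coordinates fixed defines a self-adjoint class-preserving operator on $\mathcal H_{\tilde B}$. This extension preserves the semidefinite order, and extensions from disjoint blocks commute. If $\langle h,Yh\rangle\le c_0$ for all bounded $h\in\mathcal H_B$, then the same holds on $\mathcal H_{\tilde B}$.*

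We use the same symbol for an operator and its extensions. Put $K_B^-=K_{B'}K_{B''}$, or $K_B^-=I$ at a leaf.

**Lemma 2.** *Suppose $B$ is a leaf, or its children have admissible features of dimension at most $3p$. Let $\beta=\beta_B(n_B)$. With probability at least $1-\delta$, the algorithm does not abort at $B$, the map $\varphi_B$ is admissible with dimension at most $n_B\min\{3,\,9t\beta+10\delta\}$, and every bounded $h\in\mathcal H_B$ satisfies*

$$
\langle h,(K_B^--K_B)h\rangle\le3t\mu\,\mathcal E_B(h)+74t\beta+87\delta. \tag{5}
$$

The right-hand side of (5) does not involve the errors of earlier layers. So the errors add along the tree, whereas a constant factor lost per layer would already cost a power of $d$.

## 5 Examples and Lower Bounds

**Elastic deformation.** Fix $0<\gamma<d$ and $q\ge3$. Let $x_1$ be uniform. Each later symbol repeats its predecessor, except that with probability $\gamma/d$ it jumps to a uniformly chosen different symbol. The move at an interior site $u$ shifts an edge: if $x_u$ equals exactly one of its neighbors, it takes the value of the other. This is an involution that preserves $P$. The blocks are intervals.

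A class is determined by the sequence of values with repetitions removed, so $\Delta_\Omega$ has exponentially many zero eigenvalues. Within a class, the jumps perform the symmetric exclusion process on a path of $\ell<d$ vertices. Unless the class is a single point, its spectral gap is $2-2\cos(\pi/\ell)\ge4/d^2$ [25].

On any block, at most $q^j$ classes have fewer than $j$ jumps. The other classes have mass at most $e^{\gamma q}q^{-j}$, by Markov's inequality for $q^{\#\text{jumps}}$. Choose $j$ with $\sqrt n\le q^j\le q\sqrt n$. Property 2 then verifies Corollary 1 with $\mu=d^2/4$, $\alpha=\frac12$, and $A=e^{\gamma q}+2q$. So the theorem applies even though the eigenvalue count is exponential.

**Effect of warping hidden layers.** Let $P$ be uniform on $\mathbb F_4^d$, and let $s\in(\mathbb F_4\setminus\{0\})^d$ be unknown. For $u<d$, move $u$ draws a uniform $\zeta\in\mathbb F_4$, adds $\zeta/s_u$ to $x_u$, and subtracts $\zeta/s_{u+1}$ from $x_{u+1}$. The target is the invariant function $\chi_s(x)=(-1)^{\operatorname{Tr}(s\cdot x)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

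An *output-layer method* fixes a kernel $k$ and receives $n$ labeled points and $m'$ pairs. In each pair, the second point arises from the first by a finite sequence of moves, run with fresh randomness. The kernel, the first points, and the move indices are chosen beforehand, independently of $s$. The method outputs any function in the span of $k(x,\cdot)$ over these $n+2m'$ points. This includes kernel machines with data augmentation, and kernel machines warped as in (1) by the pair differences.

**Theorem 3.** *For uniform $s$, every output-layer method has average risk at least $1-(n+2m')(2/3)^d$. For every $s$, layerwise warping on intervals with $\mu=1$ and $p=2dn$ has risk $O(\ln(4dn)/n)$, and takes expected time polynomial in $d$ and $n$.*

Step 3 uses pairs of exactly this kind, so both methods see the same type of data. The lower bound is a dimension argument in the style of [26], adapted to pairs that depend on the target.

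**Necessity of the sub-block terms.** The quadratic residuosity assumption concerns a random Blum integer and a random unit of Jacobi symbol one. It states that no randomized polynomial-time algorithm can decide with nonnegligible advantage whether the unit is a square.

**Theorem 4.** *Consider instances that satisfy Assumption 1, with $q=2$, at most $2d$ moves, windows of at most five sites, a bounded target with $\mathcal E(f)=0$, and $\beta_\Omega(n)\le4/n$ for all $n$ at $\mu=4d^2$. Under the quadratic residuosity assumption, no learner that trains and predicts in time polynomial in $d$ has risk at most $\frac14$ on all such instances.*

So learnability at the root alone does not imply efficient learnability. The proof combines the reduction of [27] with a clock construction [29] and random Cayley graphs [30].

## 6 Conclusion

For reversible moves on a finite alphabet, statistical learnability on all blocks of a hierarchy implies efficient learnability, through a sequence of convex programs built from the warping operator. The guarantee is uninformative when the sub-block terms stay large, for example when every move is global. The polynomial in the running time has high degree, and we have not tried to reduce it. We do not know whether the logarithmic factors are needed, or how far reversibility can be relaxed.

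## A Proof

We repeatedly use one estimate. Let $\varphi$ have dimension $r$, with $\mathbb E[\varphi\varphi^\top]\preceq I$. For a bounded target, the estimator $\tilde f=\frac1n\sum_jy_j\varphi(x_j)^\top\varphi$ has mean $K_\varphi f$ and variance at most $\frac1n\mathbb E[y^2|\varphi|^2]\le2r/n$. Since $(I-K_\varphi)^2\preceq I-K_\varphi$,

$$
\mathbb E\|\tilde f-f\|^2\le\langle f,(I-K_\varphi)f\rangle+2r/n. \tag{6}
$$

**Proof of Property 1.** If $M_B=0$, then $W_B=I$. Otherwise let $\bar T$ be the average of the moves in $B$, and let $\nu=\mu M_B/(1+\mu M_B)$. Then $I+\mu\Delta_B=(I-\nu\bar T)/(1-\nu)$, so $W_B=(1-\nu)\sum_{j\ge0}\nu^j\bar T^j$. □

**Proof of Property 2.** Let $\varphi$ list orthonormal eigenfunctions on $\mathcal Y$ with eigenvalues below $1/\mu$, extended by zero. For bounded $f$, we have $\langle f,(I-K_\varphi)f\rangle\le\tau+\mu\mathcal E_B(f)$. Apply (6). □

**Proof of Theorem 2.** We drop the subscript $B$. Let $\mathcal G$ be the set of operators $K_g$, where $g$ is a feature map with $|g(x)|\le1$ for all $x$. These are the integral operators of positive semidefinite kernels with diagonal at most one, so $\mathcal G$ is compact and convex.

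*Step 1: a lower bound on the risk.* We claim that every $\Gamma=K_g\in\mathcal G$ satisfies

$$
\sum_j\min\{\lambda_j(\Gamma),1/n\}\le13\,R\big(n,\operatorname{tr}(\Delta\Gamma)\big). \tag{7}
$$

Rotate the coordinates of $g$ so that $\langle g_i,\Delta g_j\rangle=0$ for $i\ne j$. This does not change $\Gamma$. Let $\zeta$ have independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has mean zero, variance $\frac13-\frac2{\pi^2}<0.14$, and Fisher information $\pi^2$.

Put $f_\zeta=\sin(\zeta^\top g)$. It is bounded. As the sine is 1-Lipschitz, for every $\zeta$ in the cube,

$$
\mathcal E(f_\zeta)\le\mathcal E(\zeta^\top g)=\sum_j\zeta_j^2\,\mathcal E(g_j)\le\operatorname{tr}(\Delta\Gamma).
$$

So it suffices to bound the Bayes risk from below. We may assume that the estimator $\hat f$ is bounded. Let $\sigma$ be the gradient in $\zeta$ of the log joint density of $\zeta$ and the data. Then

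$$
\mathbb E[\sigma\sigma^\top]=\pi^2I+n\,\mathbb E[\cos^2(\zeta^\top g)gg^\top]\preceq\mathcal I:=\pi^2I+n\,\mathbb E[gg^\top].
$$

The prior vanishes on the boundary of the cube. For a fixed $x$, integration by parts therefore gives

$$
\mathbb E\big[(\hat f(x)-f_\zeta(x))\sigma\big]=c_x\,g(x),\qquad c_x:=\mathbb E\cos(\zeta^\top g(x))\ge1-\tfrac12\mathbb E(\zeta^\top g(x))^2\ge0.93 .
$$

Take the inner product with $\mathcal I^{-1}g(x)$ and apply Cauchy–Schwarz:

$$
\mathbb E(\hat f(x)-f_\zeta(x))^2\ge0.93^2\,g(x)^\top\mathcal I^{-1}g(x).
$$

Now average over $x$. The matrix $\mathbb E[gg^\top]$ has the same nonzero eigenvalues $\lambda_j$ as $\Gamma$. So the Bayes risk is at least

$$
0.93^2\sum_j\frac{\lambda_j}{\pi^2+n\lambda_j}\ge\frac{0.93^2}{\pi^2+1}\sum_j\min\{\lambda_j,1/n\},
$$

which proves (7). The choice $g\equiv1$ gives $R(n,0)\ge\frac1{13n}$, and $\beta\ge R(n,0)$ by (2).

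*Step 2: duality.* The left side of (7) is the minimum of $\operatorname{tr}(\Gamma(I-X))+\operatorname{tr}(X)/n$ over $0\preceq X\preceq I$. By (2), it follows that

$$
\max_{\Gamma\in\mathcal G}\ \min_{0\preceq X\preceq I}\ \big\{\operatorname{tr}\big(\Gamma(I-X-13\mu\Delta)\big)+\operatorname{tr}(X)/n\big\}\le13\beta .
$$

The objective is affine in each variable, and both sets are compact and convex. By the minimax theorem, one $X$ works for all $\Gamma$.

For a multiplication operator $V'$, we have $\operatorname{tr}(V'K_g)=\mathbb E[V'|g|^2]$. So for self-adjoint $Y$, semidefinite duality gives

$$
\max_{\Gamma\in\mathcal G}\operatorname{tr}(\Gamma Y)=\min\{\mathbb EV':V'\ge0,\ Y\preceq V'\}.
$$

Equality and attainment hold because a small multiple of $I$ is strictly feasible. Taking $Y=I-X-13\mu\Delta$ and $V=V'/13$, we obtain

$$
I-X\preceq13(\mu\Delta+V),\qquad13\,\mathbb EV+\operatorname{tr}(X)/n\le13\beta .
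$$

A unit eigenfunction $\phi$ of $\mu\Delta+V$ with eigenvalue below $\frac1{26}$ has $\langle\phi,X\phi\rangle>\frac12$. So there are at most $2\operatorname{tr}X\le26n\beta$ such eigenvalues. This proves (a).

*Step 3: killing the walk.* Let $\tilde W=(I+\mu\Delta+V)^{-1}$. Let $T$ be the sum of the moves in $B$, and let $D$ be multiplication by $1+\mu M_B+V$. Then

$$
\tilde W=\sum_{j\ge0}(\mu D^{-1}T)^jD^{-1}.
$$

The entries are nonnegative and decrease with $V$. Hence $0\le\tilde W^t\le W^t$ entrywise. Set $Q_3=W^t-\tilde W^t$.

Since $\Delta\mathbf 1=0$, we have $\mathbf 1-\tilde W\mathbf 1=\tilde WV$. Telescoping gives $Q_3\mathbf 1=\sum_{j=1}^t\tilde W^jV$. By self-adjointness,

$$
\mathbb E[Q_3\mathbf 1]=\sum_{j=1}^t\langle\tilde W^j\mathbf 1,V\rangle\le t\beta .
$$

Let $Q_1$ be the part of $\tilde W^t$ on the eigenfunctions counted in (a), and let $Q_2$ be the rest. Then $\|Q_2\|\le(26/27)^t\le\delta$. This proves (b).

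For the converse, let $\varphi$ list the eigenfunctions counted in (a). Then $I-K_\varphi\preceq26(\mu\Delta+V)$, and (6) gives risk at most $26(\mu\eta+\beta)+52\beta$. □

**Proof of Lemma 1.** Write points of $\mathcal X_{\tilde B}$ as $(u,z)$ with $u\in\mathcal X_B$. Suppose a move in $B$ takes $u$ to $u'$ with positive probability. Reversibility gives

$$
P_{\tilde B}(u,z)T_a(u,u')=P_{\tilde B}(u',z)T_a(u',u),\qquad P_B(u)T_a(u,u')=P_B(u')T_a(u',u)>0 .
$$

Dividing shows that the conditional law of $z$ given $u$ depends only on the class $c$ of $u$. Call this law $P_c$. Consequently,

$$
\mathcal H_{\tilde B}=\bigoplus_c L^2(c,P_B)\otimes L^2(P_c),
$$

and $Y=\bigoplus_cY_c$ extends as $\bigoplus_cY_c\otimes I$. This preserves adjoints and order. The extension is class-preserving because moves in $B$ are also moves in $\tilde B$. Extensions from disjoint blocks act on different coordinates, so they commute.

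For the last claim, let $f\in\mathcal H_{\tilde B}$ be bounded. Draw $z_c\sim P_c$ independently for each class, and put $h(u)=f(u,z_c)$ for $u\in c$. Then $h$ is bounded, and the decomposition gives $\langle f,Yf\rangle=\mathbb E\langle h,Yh\rangle\le c_0$. □

**Proof of Lemma 2.** Let $S=\mathbb E[\bar\Psi\bar\Psi^\top]$, $Q=W_B^t$, and $v=Q\psi$. Take the decomposition of $Q$ from Theorem 2 with sample size $n_B$, and put $\kappa=Q_3\mathbf 1\in[0,1]$. Define two weight functions with values in $[\delta,10]$:

$$
\omega_1\equiv2,\qquad\omega_2=8(\kappa+\delta).
$$

*Step 1: sampling errors.* With probability at least $1-\delta$, all of the following hold:

$$
\|\hat S-S\|\le\delta,\qquad\qquad\frac1m\sum_i\omega_2(x_i)\le\mathbb E\omega_2+\delta, \tag{8}
$$

$$
\sup_{|\theta|\le1}\Big(\mathbb E|\theta^\top v|-\frac1m\sum_i|\theta^\top v_i|\Big)\le\delta, \tag{9}
$$

$$
\Big\|\frac1m\sum_i\frac{v_iv_i^\top}{\omega_l(x_i)}-\mathbb E\frac{vv^\top}{\omega_l}\Big\|\le\frac12\qquad(l=1,2). \tag{10}
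$$

To see this, note that second moments bound the expected deviations in (8) by $\rho^2/\sqrt m$ and $10/\sqrt m$. Next condition on $\hat S$. The vectors $\psi$, $v$, and $v_i$ have norm at most $\varrho:=\rho/\sqrt\delta$, so $\mathbb E|v_i-v(x_i)|\le\varrho/\sqrt m$.

With $v(x_i)$ in place of $v_i$, symmetrization and contraction bound the mean of the supremum in (9) by $2\varrho/\sqrt m$. So the actual supremum, which is nonnegative, has mean at most $3\varrho/\sqrt m$. Likewise, $\|v_iv_i^\top-v(x_i)v(x_i)^\top\|\le2\varrho|v_i-v(x_i)|$ and a second moment bound show that each norm in (10) has mean at most $3\varrho^2/(\delta\sqrt m)$.

By Markov's inequality, the total failure probability is at most $26\rho^2/(\delta^2\sqrt m)\le\delta$. We assume (8)–(10) from now on.

*Step 2: admissibility.* By (8), $S\preceq\hat S+2\delta I$. So $\mathbb E[\psi\psi^\top]\preceq I$. The same bound holds for $U^\top\psi$, and for $v$ because $\|Q\|\le1$.

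Suppose $\Psi(x)^\top\Psi(x')\ne0$. At a leaf, this forces $x=x'$. Otherwise $x$ and $x'$ have the same class in each child, and hence in $B$. So the spaces $E_c=\operatorname{span}\{\bar\Psi(x):x\in c\}$ are mutually orthogonal.

The matrix $\hat S$ is a sum of rank-one terms, each supported in one $E_c$. It therefore commutes with the projections onto these spaces, and $\psi(x)\in E_c$ for $x\in c$. A walk never leaves its class, so each $v_i$ also lies in one $E_c$. Hence $G_w$ and its spectral projector $UU^\top$ commute with the same projections. It follows that $\psi(x)^\top UU^\top\psi(x')=0$ across classes, and $U^\top\psi$ is admissible.

*Step 3: the value of the convex program.* For the weights $\omega_1(x_i)$, (10) shows that the matrix in (3) has norm at most one. So these weights have objective value $2$.

Now consider the weights $\omega_2(x_i)$. The vectors $\theta$ with $Q_1(\theta^\top\psi)=0$ form a subspace of codimension at most $26n_B\beta$. Take a unit vector $\theta$ in it and put $g=\theta^\top\psi$. Then $\|g\|\le1$ and $\theta^\top v=Q_2g+Q_3g$. Since $0\le Q_3\le Q$ entrywise, Cauchy–Schwarz gives $(Q_3g)^2\le\kappa\,Q(g^2)$. Also $\mathbb E[Q(g^2)]=\|g\|^2$. Therefore

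$$
\mathbb E\frac{(\theta^\top v)^2}{\omega_2}\le\frac{2\|Q_2g\|^2}{8\delta}+\frac{2\,\mathbb E[Q(g^2)]}8\le\frac12 .
$$

By (10) and the Courant–Fischer theorem, the matrix in (3) has at most $26n_B\beta$ eigenvalues above one. Each is at most $\frac1{8\delta}+\frac12\le\frac1\delta$. By (8), the average weight is at most $8t\beta+9\delta$. Since $26\ln(1/\delta)\le t$, the computed weights satisfy

$$
F(w)\le\min\{3,\ 9t\beta+10\delta\}. \tag{11}
$$

Every retained eigenvalue contributes more than $1/n_B$ to $F(w)$. This proves the dimension bound, and shows that the algorithm does not abort.

*Step 4: the loss from whitening.* Let $h$ be bounded. We claim that $K_B^-h=\theta^\top\Psi$ for some $|\theta|\le1$. At a leaf, take $\theta$ with entries $h(x)/\sqrt q$, and zero off the support. Otherwise extend $h$ by zero outside $\mathcal X_B$ and take

$$
\theta=\mathbb E_{P_{B'}\otimes P_{B''}}[h\Psi].
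$$

Writing out $K_{B'}K_{B''}h$ gives exactly $\theta^\top\Psi$. Under the product measure, the second moment of $\Psi$ is a tensor product of two matrices between $0$ and $I$. So $|\theta|\le1$ by Cauchy–Schwarz.

Nothing is clipped at a leaf. Elsewhere $\mathbb E|\Psi|\le(\mathbb E|\varphi_{B'}|^2\,\mathbb E|\varphi_{B''}|^2)^{1/2}\le3p$, so $P_B(|\Psi|>\rho)\le\delta$. By Lemma 1, $0\preceq K_B^-\preceq I$. Hence

$$
\|h-\theta^\top\bar\Psi\|^2\le\|h-K_B^-h\|^2+\delta\le\langle h,(I-K_B^-)h\rangle+\delta .
$$

Put $\bar h=\mathbb E[h\bar\Psi]$. Completing the square and using $\hat S+2\delta I\preceq S+3\delta I$,

$$
\begin{aligned}
|\mathbb E[h\psi]|^2=\bar h^\top(\hat S+2\delta I)^{-1}\bar h
&\ge2\theta^\top\bar h-\theta^\top(S+3\delta I)\theta\\
&\ge\|h\|^2-\|h-\theta^\top\bar\Psi\|^2-3\delta\ \ge\ \langle h,K_B^-h\rangle-4\delta .
\end{aligned} \tag{12}
$$

*Step 5: the loss from projection.* Since $\langle h,K_Bh\rangle=|U^\top\mathbb E[h\psi]|^2$,

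$$
|\mathbb E[h\psi]|^2-\langle h,K_Bh\rangle=\max_{|\theta|\le1,\ U^\top\theta=0}\langle h,\theta^\top\psi\rangle^2. \tag{13}
$$

For such $\theta$, self-adjointness of $Q$ gives

$$
\langle h,\theta^\top\psi\rangle=\langle h,\theta^\top v\rangle+\langle(I-Q)h,\theta^\top\psi\rangle .
$$

By boundedness of $h$, (9), and Cauchy–Schwarz, the first term has absolute value at most

$$
\mathbb E|\theta^\top v|\le\delta+\Big(\frac1m\sum_iw_i\Big)^{1/2}(\theta^\top G_w\theta)^{1/2}\le\delta+\sqrt{eF(w)} .
$$

For the second term, $0\le1-(1+u)^{-t}\le\min\{1,tu\}$ for $u\ge0$. So $\|(I-Q)h\|^2\le t\mu\mathcal E_B(h)$. By (11), the quantity (13) is then at most

$$
3\big(\delta^2+eF(w)+t\mu\mathcal E_B(h)\big)\le3t\mu\mathcal E_B(h)+74t\beta+83\delta .
$$

Together with (12), this proves (5). □

**Proof of Theorem 1.** The running time is treated in Appendix B. By induction along the tree and a union bound, the conclusion of Lemma 2 holds at every block with probability at least $1-2d\delta=1-\frac1{2n}$. We work on this event.

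The operator $K_B^--K_B-3t\mu\Delta_B$ is self-adjoint and class-preserving. By Lemma 1, (5) therefore extends to all bounded $f\in\mathcal H_\Omega$. Moreover, $K_{B'}$ and $K_{B''}$ commute, so $(I-K_{B'})(I-K_{B''})\succeq0$. Equivalently,

$$
I-K_B\preceq(I-K_{B'})+(I-K_{B''})+(K_B^--K_B).
$$

Unfolding this recursion down to the leaves gives $I-K_\Omega\preceq\sum_B(K_B^--K_B)$. Each window lies in at most $L$ blocks, so $\sum_B\Delta_B\preceq L\Delta_\Omega$. Thus

$$
\langle f,(I-K_\Omega)f\rangle\le3tL\mu\,\mathcal E(f)+74tb+44/n. \tag{14}
$$

The left side is at least $\|f-K_\Omega f\|^2$, and $K_\Omega f$ is linear in $\varphi_\Omega$. The dimension of $\varphi_\Omega$ is at most $9tn\beta_\Omega(n)+3$. Theorem 2 gives $1/n\le13\beta_\Omega(n)$, which absorbs the additive terms and proves (a).

For (b), combine (6) with (14) and the dimension bound. Clipping can only reduce the error. The failure event contributes at most $4\cdot\frac1{2n}$, which is absorbed in the same way. □

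**Proof of Corollaries 1 and 2.** In Corollary 1, $b\le An^{-\alpha}+2dAp^{-\alpha}\le2An^{-\alpha}$, so Theorem 1 applies directly.

For Corollary 2, we first show that $R_\Omega(n,c\eta)\le cR_\Omega(n,\eta)$ for $c\ge1$. Given labels for $f$, divide them by $\sqrt c$ and add independent noise of variance $1-1/c$. This produces labels for $f/\sqrt c$. Estimate that function and multiply by $\sqrt c$.

It follows that $R_\Omega(n,\eta')\le R_\Omega(n,\eta)+\mu\eta'$ for all $\eta'$. So $\beta_\Omega(n)\le R_\Omega(n,\eta)$. Also $\mu\mathcal E(f)\le R_\Omega(n,\eta)$, and Theorem 1 gives the bound. For the last claim, Property 2 and Theorem 2 give

$$
\sum_{B\ne\Omega}\beta_B(p)\le\frac{4dN}{p}=\frac1{13n}\le R_\Omega(n,\eta).\qquad\square
$$

**Proof of Theorem 3.** The characters $\chi_c$, $c\in\mathbb F_4^d$, are orthonormal. Move $u$ fixes $\chi_c$ if $c_u/s_u=c_{u+1}/s_{u+1}$, and annihilates it otherwise. So on every interval, $\Delta_B$ has four zero eigenvalues and all others are at least one. Property 2 gives $\beta_B(n)\le8/n$. As $\mathcal E(\chi_s)=0$, Theorem 1 yields the upper bound.

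For the lower bound, consider one pair. The windows of the moves it uses merge into disjoint intervals, each with at least two sites. There are at most $d/2$ of them. The difference of the two points is a sum of independent uniform elements of lines, so it is uniform on their span. This span consists of the vectors $z$ that are supported on the intervals and satisfy $\sum_{u\in J}s_uz_u=0$ on each interval $J$.

Hence the coordinates of $z$ on the intervals, except for the last site of each, are independent and uniform whatever $s$ is. Couple all values of $s$ by using the same values for these coordinates, and the same labeled inputs, first points, and move indices. The second point of each pair then lies in a set of at most $4^{d/2}=2^d$ points that does not depend on $s$.

So for all $s$, the output lies in one subspace of dimension at most $(n+2m')2^d$. Let $\Pi$ be the orthogonal projection onto it. Orthonormality gives $\sum_s\|\Pi\chi_s\|^2\le(n+2m')2^d$. The squared error is at least $1-\|\Pi\chi_s\|^2$, and averaging over the $3^d$ values of $s$ finishes the proof. □

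**Proof of Theorem 4.** Let $N$ be a Blum integer with $b_0$ bits, and let $G$ be its group of squares. The units of Jacobi symbol one form the disjoint union $G\cup(-G)$.

Draw $r=8b_0$ uniform squares $g_1,\dots,g_r$. By Hoeffding's inequality and a union bound, with probability at least $1-(2/e)^{b_0}$ every nontrivial character $\chi$ of $G$ has $\sum_j\operatorname{Re}\chi(g_j)\le r/2$. On this event, Fourier expansion shows that every $h:G\to\mathbb R$ with mean $\bar h$ satisfies

$$
\sum_{z\in G}(h(z)-\bar h)^2\le\frac1r\sum_{j}\sum_{z\in G}\big(h(g_jz)-h(z)\big)^2. \tag{15}
$$

The same holds on $-G$.

Multiplication by $g_j$ and its inverse are efficiently computable. By reversible simulation [28], we can efficiently build a circuit mapping $(z,0)$ to $(g_jz,0)$ whose gates are involutions on at most three bits. Pad these circuits with identity gates to a common polynomial length $\ell\ge3$.

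Take $r$ cycles of length $\ell$ that share one vertex, the hub. Label the edges of cycle $j$ by the gates of circuit $j$, in order. A signal consists of the circuit register and one clock bit per vertex. Each edge defines a move: if exactly one of its two clock bits is on, swap them and apply the gate. This is an involution on at most five bits, and $M=r\ell\le2d$.

Let $P$ be uniform on the signals reachable from those with register $(z,0)$, $z\in G\cup(-G)$, and only the hub bit on. Assumption 1 holds because the moves are involutions of this set. The graph of moves is the Cayley graph of $G\cup(-G)$ with every edge subdivided into $\ell$ steps. By (15), it has exactly two classes.

Let $h$ be a function on one class. Let $D$ be the sum of its squared differences over all edges, and let $\bar h$ be its mean over the hub states. By (15) and Cauchy–Schwarz along each subdivided edge, the hub states have total squared deviation from $\bar h$ at most $\ell D/r$. Comparing each state with the hub state that starts its path gives

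$$
\sum_x(h(x)-\bar h)^2\le2r\ell\cdot\frac{\ell D}r+2\ell^2D=4\ell^2D .
$$

So the nonzero eigenvalues of $\Delta_\Omega$ are at least $1/(4d^2)$, and Property 2 gives $\beta_\Omega(n)\le4/n$.

Let $f$ be $1$ on the class of $G$ and $-1$ on the other class. Labeled samples can be generated without factoring $N$. Draw a uniform sign and a uniform unit $u$, and put $z=\pm u^2$. Then choose a uniform vertex and run the circuit from the hub to that vertex. The label is the sign plus noise.

A challenge $z$ is turned into a test signal with law $P$ in the same way. If a predictor has risk at most $\frac14$, its sign is wrong with probability at most $\frac14$. It would thus decide quadratic residuosity with probability at least $\frac34-o(1)$, contradicting the assumption. □

## B Convexity and Cost of Training a Single Layer

Write $w_i=e^{u_i}$, and let $D\le\max\{9p^2,q\}$ be the dimension of $\psi$. The first term of (3) is convex in $u$. For the second,

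$$
\sum_j\ln_+\lambda_j(G_w)=\max_{0\le r\le D}\ \max_{O\in\mathbb R^{D\times r}:\,O^\top O=I}\ \ln\det(O^\top G_wO),
$$

where the empty determinant is one. By the Cauchy–Binet formula,

$$
\det(O^\top G_wO)=\sum_{J\subseteq\{1,\dots,m\},\,|J|=r}c_J\exp\Big(-\sum_{i\in J}u_i\Big),\qquad c_J\ge0 .
$$

Its logarithm is convex in $u$, unless the determinant vanishes identically, in which case it does not affect the maximum. So $F$ is convex in $u$.

A maximizing $O$ consists of the eigenvectors of $G_w$ with eigenvalues above one. This gives a subgradient with coordinates

$$
\frac{w_i}m-\frac{v_i^\top O\,(O^\top G_wO)^{-1}O^\top v_i}{n_B\,m\,w_i}.
$$

The second terms are nonnegative and sum to $r/n_B$. So the subgradient has norm at most $10+D$. The feasible box has diameter $\sqrt m\ln(10/\delta)$. Projected subgradient descent therefore reaches accuracy $\delta$ in $O(mD^2\ln^2(10/\delta)/\delta^2)$ iterations, each using one eigendecomposition of size $D$.

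Each block also needs $2m$ unlabeled samples, at most $m^2t\mu M$ calls to moves in expectation, and $m^2+m$ feature evaluations. One evaluation costs a matrix-vector product at each descendant block. There are fewer than $2d$ blocks, and every feature map has dimension at most $3p$ by construction. Hence the total expected time is polynomial in $d,q,M,\mu,p$.
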